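# Short Proofs of the Correspondences between Early Stopping and Explicit Regularization in Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Stopping a gradient-based method early can take the place of an explicit penalty. Allerbo (2023) showed that, for uncorrelated data, sign gradient flow traces the $\ell_\infty$-constrained solution path exactly. He also bounded the differences between kernel gradient flow and kernel ridge regression. Here, we give shorter, self-contained proofs of both results, with no added assumptions and no loss in the constants.

For sign gradient flow, we observe that a residual that has reached zero stays there. This yields the optimality condition of the constrained problem, which therefore never has to be solved. The argument covers linear and kernel regression at once, and needs only diagonal dominance. For gradient flow, we obtain all eleven comparisons with ridge regression from one comparison lemma and one scalar estimate.

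## 1 Introduction

In kernel ridge regression, KRR, the complexity of the fitted function is controlled by a quadratic penalty. One can also leave out the penalty, start an iterative method at zero, and interrupt it. A single run then produces models of all complexities, so it is of interest how these models relate to the explicitly regularized ones.

For the $\ell_1$ penalty, the matching algorithm is forward stagewise regression (Efron et al., 2004), which Tibshirani (2015) extended to general convex penalties. For the $\ell_2$ penalty, it is gradient descent. Both gradient descent and ridge regression are spectral filters (Yao et al., 2007). By comparing the filters, Ali et al. (2019) showed that the risk of gradient flow is at most 1.6862 times that of ridge regression, with the constant found by numerical maximization.

Allerbo (2023), cited below as [A], developed these connections for kernel regression. That paper labels no statement as a theorem. We take its main result to be the one behind its title, [A, Proposition 5.1], which identifies sign gradient flow with $\ell_\infty$ regularization for diagonal Gram matrices. The proof there splits the constrained problem into coordinates, solves it by cases, solves the flow by cases, and compares the answers. This is done once for linear regression and once for kernel regression. The other principal result of [A] is the comparison of kernel gradient flow, KGF, with KRR in [A, Propositions 4.1–4.3]. Its proofs use separate matrix calculations, explicit risk formulas, the Lambert $W$ function, and the numerical bound of Ali et al.

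Box-constrained least squares also arises as the dual of the generalized lasso. There, Tibshirani and Taylor (2011) used diagonal dominance to show that a coordinate on the boundary of the box remains on it as the box shrinks. Within a theory of one-homogeneous functionals, Burger et al. (2016) showed that the gradient flow of $\|Du\|_1$ agrees with the corresponding penalized problem when $DD^\top$ is diagonally dominant. The case of one-dimensional total variation, where merged neighbors never separate, goes back to Steidl et al. (2004).

In this paper, we reprove both principal results of [A]. Section 2 reviews the estimators. Section 3 compares KGF with KRR, and Section 4 compares sign gradient flow with $\ell_\infty$ regularization.

The contributions are the following.

- We prove [A, Proposition 5.1] from one differential inequality and convexity. The same lines give uniqueness of the flow and cover all diagonally dominant matrices. We also show that this class cannot be enlarged.
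- We prove [A, Propositions 4.1–4.3] without risk formulas, operator norms or special functions. Both constants come from the same calculation, each checked by one value of the exponential function.

The proofs are collected in Appendix A. They use no result from the cited papers.

## 2 Review of Kernel Ridge Regression and Kernel Gradient Flow

Let $K\in\mathbb R^{n\times n}$ be a positive definite kernel matrix and let $y\in\mathbb R^n$ be the response. A parameter vector $\hat\alpha$ gives the in-sample predictions $\hat f=K\hat\alpha$. At a new point $x^*$ it gives $\hat f(x^*)=k(x^*)^\top\hat\alpha$, where $k(x^*)$ holds the kernel values between $x^*$ and the training points.

KRR with penalty $\lambda=1/t$ is $(K+\lambda I)^{-1}y$. KGF is the solution at time $t$ of $\dot\alpha=y-K\alpha$, $\alpha(0)=0$. We fix $t\ge0$ and write

$$F:=\exp(-tK),\qquad R:=(I+tK)^{-1},\qquad \hat\alpha^0:=K^{-1}y .$$

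The two estimators are then

$$\hat\alpha^{\rm KGF}=(I-F)\hat\alpha^0,\qquad \hat\alpha^{\rm KRR}=(I-R)\hat\alpha^0. \tag{1}$$

Predictions carry the same superscripts as their parameters.

We write $\xi\sim(\mu,\Sigma)$ if $\xi$ has mean $\mu$ and covariance $\Sigma$. By the *random model* we mean that of [A]:

$$y=K\alpha_0+\varepsilon,\qquad \alpha_0\sim(0,\Sigma_\alpha),\qquad \varepsilon\sim(0,\sigma^2I),$$

where $\Sigma_\alpha$ and $K$ are simultaneously diagonalizable. As in the calculations of [A], $\alpha_0$ and $\varepsilon$ are uncorrelated.

## 3 Comparisons between Gradient Flow and Ridge Regression

Proposition 1, which is [A, Proposition 4.1], measures the distance between the two estimators against the size of the unregularized solution.

**Proposition 1.** *For every $y$,*

*(a)* $\|\hat\alpha^{\rm KGF}-\hat\alpha^{\rm KRR}\|_2^2\le0.0415\,\|\hat\alpha^0\|_2^2$,

*(b)* $\|\hat f^{\rm KGF}-\hat f^{\rm KRR}\|_2^2\le0.0415\,\|y\|_2^2$.

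*In the random model, for every $i$ and $x^*$,*

*(c)* $\mathbb E\big(\hat\alpha_i^{\rm KGF}-\hat\alpha_i^{\rm KRR}\big)^2\le0.0415\,\mathbb E(\hat\alpha_i^0)^2$,

*(d)* $\mathbb E\big(\hat f^{\rm KGF}(x^*)-\hat f^{\rm KRR}(x^*)\big)^2\le0.0415\,\mathbb E\big(\hat f^0(x^*)\big)^2$.

**Remark 1.** The proof in [A] ends with the value 0.04166, which exceeds the stated constant. This is a misprint, and 0.0415 is correct. It cannot be replaced by 0.0414, as $n=K=y=1$, $t=2.5$ shows.

Proposition 2 says that KGF is the closer of the two to the observations, and KRR the closer to zero.

**Proposition 2.** *For every $y$,*

*(a)* $\|\hat f^{\rm KGF}-y\|_2\le\|\hat f^{\rm KRR}-y\|_2$,

*(b)* $\|\hat f^{\rm KRR}\|_2\le\|\hat f^{\rm KGF}\|_2$.

*In the random model, for every $i$,*

*(c)* $\mathbb E(\hat f_i^{\rm KGF}-y_i)^2\le\mathbb E(\hat f_i^{\rm KRR}-y_i)^2$,

*(d)* $\mathbb E(\hat f_i^{\rm KRR})^2\le\mathbb E(\hat f_i^{\rm KGF})^2$.

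Dividing by $\|y\|_2$ or $\mathbb E y_i^2$ and maximizing both sides gives [A, Proposition 4.2], which compares only the worst cases.

Proposition 3 compares the risks. It is [A, Proposition 4.3], the kernel version of the bounds of Ali et al. (2019).

**Proposition 3.** *For fixed $\alpha_0$ and $y=K\alpha_0+\varepsilon$ with $\varepsilon\sim(0,\sigma^2I)$,*

*(a)* $\mathbb E\|\hat\alpha^{\rm KGF}-\alpha_0\|_2^2\le1.6862\,\mathbb E\|\hat\alpha^{\rm KRR}-\alpha_0\|_2^2$,

*(b)* $\mathbb E\|\hat f^{\rm KGF}-K\alpha_0\|_2^2\le1.6862\,\mathbb E\|\hat f^{\rm KRR}-K\alpha_0\|_2^2$.

*In the random model, with $f_0(x^*):=k(x^*)^\top\alpha_0$,*

*(c)* $\mathbb E\big(\hat f^{\rm KGF}(x^*)-f_0(x^*)\big)^2\le1.6862\,\mathbb E\big(\hat f^{\rm KRR}(x^*)-f_0(x^*)\big)^2$.

**Remark 2.** The estimators in Equation 1 equal $\int_0^t e^{-sK}y\,ds$ and $tRy$, which are continuous in $K$. Replacing $K$ by $K+\delta I$ and letting $\delta\downarrow0$ therefore extends the results to singular $K$. The exceptions are Proposition 1(a), (c) and (d), whose right-hand sides are defined through $K^{-1}$.

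## 4 Sign Gradient Flow and the $\ell_\infty$ Norm

### 4.1 Coincidence of the Solution Paths

The losses in [A, Proposition 5.1] are $\|y-X\beta\|_2^2$ for linear regression and $(y-K\alpha)^\top K^{-1}(y-K\alpha)$ for kernel regression. Up to a factor of two and an additive constant, both have the form

$$L(\theta)=\tfrac12\theta^\top A\theta-b^\top\theta,$$

with $(A,b)=(X^\top X,X^\top y)$ and $(A,b)=(K,y)$, respectively. For positive definite $A$, let $\theta^\infty(c)$ denote the minimizer of $L$ subject to $\|\theta\|_\infty\le c$.

Along a path $\theta(t)$, we call $r(t):=b-A\theta(t)=-\nabla L(\theta(t))$ the *residual*. Since the equation $\dot\theta=\operatorname{sign}(r)$ has a discontinuous right-hand side, we specify what counts as a solution. A *sign gradient flow* is a locally absolutely continuous path with $\theta(0)=0$ such that, for every $i$ and almost every $t$,

$$|\dot\theta_i(t)|\le1,\qquad\text{and}\qquad \dot\theta_i(t)=\operatorname{sign}r_i(t)\ \text{ if } r_i(t)\neq0. \tag{2}$$

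This includes every solution under the convention $\operatorname{sign}(0)=0$ used in [A].

**Proposition 4.** *Let $A$ be positive definite and diagonally dominant, that is, $A_{ii}\ge\sum_{j\ne i}|A_{ij}|$ for all $i$. Then every sign gradient flow satisfies*

$$\theta(t)=\theta^\infty(t)\qquad\text{for all }t\ge0.$$

*If $A$ is diagonal, the flow exists, also under the convention $\operatorname{sign}(0)=0$, and*

$$\theta_i(t)=\theta_i^\infty(t)=\operatorname{sign}(b_i/A_{ii})\cdot\min\big(t,|b_i/A_{ii}|\big). \tag{3}$$

For the two choices of $(A,b)$ above, Equation 3 is parts (a) and (b) of [A, Proposition 5.1].

**Remark 3.** For semi-definite $A$, the same proof shows that $\theta(t)$ is one of the constrained minimizers. This covers zero columns of $X$, for which $0/0$ in Equation 3 is read as $0$.

### 4.2 Correlated Data

For non-diagonal $A$, keeping a residual at zero may require a non-zero velocity, which Equation 2 permits. In this set-valued sense, a sign gradient flow exists for every continuously differentiable loss (Leplat et al., 2025, Proposition 3.1). Proposition 4 thus shows that the two paths can agree exactly for correlated data too. Proposition 5 shows that diagonal dominance is the precise condition for them to agree for all responses.

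**Proposition 5.** *If $A$ is positive definite but not diagonally dominant, there is a $b$ for which every sign gradient flow has $\theta(2)\neq\theta^\infty(2)$.*

**Remark 4.** Write $A=DD^\top$, $b=Df$ and $u=f-D^\top\theta$. Equation 2 then becomes the gradient flow of $\|Du\|_1$, and the constrained problem is dual to minimizing $\frac12\|u-f\|_2^2+t\|Du\|_1$. The first statement of Proposition 4 is therefore a dual form of the result of Burger et al. (2016), and our contribution to it is the direct proof. The sign pattern used for Proposition 5 resembles one that Anikin et al. (2026) use for a different sign-based algorithm.

**Remark 5.** For arbitrary correlations, robustness and sparsity are explained by [A, Proposition 5.2]. Its proof is already short, and we recall it for completeness. Gradient, sign gradient and coordinate descent take the steps $\alpha\leftarrow\alpha+\eta\,\psi(y-K\alpha)$, where $\psi$ is a subgradient of $\rho=\frac12\|\cdot\|_2^2$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$, respectively. If $K=\Phi\Phi^\top$ and $\beta=\Phi^\top\alpha$, multiplying by $\Phi^\top$ gives $\beta\leftarrow\beta+\eta\,\Phi^\top\psi(y-\Phi\beta)$. This is subgradient descent on $\rho(y-\Phi\beta)$.

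## 5 Conclusions

We gave short proofs of the correspondences between early stopping and explicit regularization in [A]. Sign gradient flow solves the $\ell_\infty$-constrained problem because every coordinate with a non-zero residual has moved at full speed in one direction from the start. It therefore lies on the correct face of the box. The two paths agree for all responses exactly when the Gram matrix is diagonally dominant. The comparisons between KGF and KRR all reduce to comparing $e^{-x}$ with $1/(1+x)$.

## Appendix A: Proofs

We begin with two lemmas for Section 3. The proofs of Propositions 4 and 5 do not depend on them. The second inequality of Lemma 1 is the one obtained numerically by Ali et al. (2019).

**Lemma 1.** *For $x\ge0$,*

$$0\le\frac1{1+x}-e^{-x}\le0.2037,\qquad 1-e^{-x}\le1.2985\,\frac{x}{1+x}.$$

*Proof.* For $x>0$, put $h_2(x):=\frac1{1+x}-e^{-x}$ and $h_1(x):=\frac{1+x}{x}h_2(x)$. Both are positive, since $e^x>1+x$. As $1-e^{-x}=(1+h_1(x))\frac x{1+x}$, we must show $h_2\le0.2037$ and $h_1\le0.2985$.

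Both functions tend to zero at $0$ and at $\infty$, so each attains its maximum at a critical point. We have

$$h_2'(x)=e^{-x}-\frac1{(1+x)^2},\qquad h_1'(x)=\frac{(1+x+x^2)e^{-x}-1}{x^2}.$$

Hence, for $m=1,2$, a maximizer $x$ of $h_m$ satisfies

$$e^x=1+mx+x^2,\qquad\text{and so}\qquad h_m(x)=\frac{x}{1+mx+x^2}.$$

The last fraction decreases on $[1,\infty)$, so a lower bound on $x$ suffices. The function

$$\frac{e^a-1-ma}{a^2}=\frac{1-m}{a}+\sum_{k\ge0}\frac{a^k}{(k+2)!}$$

increases in $a>0$ and equals $1$ at $a=x$. Thus $e^a<1+ma+a^2$ implies $a<x$. The following choices of $a$ finish the proof.

| $m$ | $a$ | $e^a$ | $1+ma+a^2$ | $a/(1+ma+a^2)$ |
|---|---|---|---|---|
| 2 | 2.512 | $<12.33$ | 12.334144 | $<0.2037$ |
| 1 | 1.793 | $<6.0075$ | 6.007849 | $<0.2985$ |

∎

Fix an orthonormal eigenbasis $u_1,\dots,u_n$ of $K$, with eigenvalues $s_j$. In the random model, choose it to diagonalize $\Sigma_\alpha$ as well. Call a random vector $z$ *aligned* if $\mathbb E\,zz^\top$ is diagonal in this basis. In the random model, $\alpha_0$, $K^{-1}\varepsilon$, $\hat\alpha^0=\alpha_0+K^{-1}\varepsilon$ and $y=K\hat\alpha^0$ are all aligned.

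The next lemma is the usual eigenvalue-by-eigenvalue comparison of spectral filters, which also underlies the proofs in [A] and in Ali et al. (2019). We state it so that it serves all cases at once.

**Lemma 2.** *Suppose that $g(s_j)^2\le C\,h(s_j)^2$ for all $j$. Then*

*(i) $\|g(K)z\|_2^2\le C\,\|h(K)z\|_2^2$ for every vector $z$,*

*(ii) $\mathbb E(w^\top g(K)z)^2\le C\,\mathbb E(w^\top h(K)z)^2$ for every fixed $w$ and aligned $z$.*

*Proof.* The left-hand sides equal $\sum_jc_j\,g(s_j)^2$, with $c_j=(u_j^\top z)^2$ in (i) and $c_j=(u_j^\top w)^2\,\mathbb E(u_j^\top z)^2$ in (ii). These weights are non-negative and do not depend on $g$. ∎

The eigenvalues of $F$ and $R$ are $e^{-x}$ and $1/(1+x)$ at $x=ts_j$. Since $0.2037^2<0.0415$ and $1.2985^2<1.6862$, Lemma 1 shows that Lemma 2 applies to each row of the following table.

| Row | $g(K)$ | $h(K)$ | $C$ |
|---|---|---|---|
| 1 | $R-F$ | $I$ | 0.0415 |
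| 2 | $F$ | $R$ | 1 |
| 3 | $I-R$ | $I-F$ | 1 |
| 4 | $I-F$ | $I-R$ | 1.6862 |

Below, $e_i$ denotes the $i$th standard basis vector.

**Proof of Proposition 1.** By Equation 1, $\hat\alpha^{\rm KGF}-\hat\alpha^{\rm KRR}=(R-F)\hat\alpha^0$ and $\hat f^{\rm KGF}-\hat f^{\rm KRR}=(R-F)y$. Use row 1. Parts (a) and (b) are Lemma 2(i) with $z=\hat\alpha^0$ and $z=y$. Parts (c) and (d) are Lemma 2(ii) with $z=\hat\alpha^0$, and with $w=e_i$ and $w=k(x^*)$. ∎

**Proof of Proposition 2.** The fitted vectors are $(I-F)y$ and $(I-R)y$, with residuals $Fy$ and $Ry$. Take $z=y$ and $w=e_i$ in Lemma 2. Row 2 gives (a) and (c), and row 3 gives (b) and (d). ∎

**Proof of Proposition 3.** With $G=F$ for KGF and $G=R$ for KRR, Equation 1 gives

$$\hat\alpha-\alpha_0=-G\alpha_0+(I-G)K^{-1}\varepsilon,\qquad \hat f-K\alpha_0=-GK\alpha_0+(I-G)\varepsilon .$$

In each of the three risks, the cross term has mean zero. Compare the terms in $\alpha_0$ by row 2 and the terms in $\varepsilon$ by row 4. For (a) and (b), use Lemma 2(i) and take expectations. For (c), use Lemma 2(ii) with $w=k(x^*)$. ∎

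**Proof of Proposition 4.** At almost every time at which $r_i\ne0$, Equation 2 gives

$$\frac{d}{dt}|r_i|=-A_{ii}-\operatorname{sign}(r_i)\sum_{j\ne i}A_{ij}\dot\theta_j\le0 .$$

Suppose that $r_i(t)\neq0$. If $r_i$ had a last zero $s$ in $[0,t]$, we would get $|r_i(t)|\le|r_i(s)|=0$. So $r_i$ has constant sign on $[0,t]$, and $\theta_i(t)=t\operatorname{sign}r_i(t)$. Thus $r_i(t)\theta_i(t)=t|r_i(t)|$ for every $i$.

By convexity, every $v$ with $\|v\|_\infty\le t$ satisfies

$$L(v)-L(\theta(t))\ \ge\ r(t)^\top(\theta(t)-v)\ =\ \sum_i\big(t|r_i(t)|-r_i(t)v_i\big)\ \ge\ 0,$$

and the first inequality is strict unless $v=\theta(t)$. Since $\|\theta(t)\|_\infty\le t$ by Equation 2, we conclude that $\theta(t)=\theta^\infty(t)$. In particular, there is at most one flow.

For diagonal $A$, the path on the right of Equation 3 has derivative $\operatorname{sign}(b_i/A_{ii}-\theta_i(t))=\operatorname{sign}r_i(t)$ at all $t\ne|b_i/A_{ii}|$, with $\operatorname{sign}(0)=0$. It is therefore the flow. ∎

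**Proof of Proposition 5.** Choose $i$ with $\delta:=\sum_{j\ne i}|A_{ij}|-A_{ii}>0$, and choose $M>2\max_j\sum_k|A_{jk}|$. Put $b_i=\delta$. For $j\ne i$, put $b_j=M$ if $A_{ij}\ge0$ and $b_j=-M$ otherwise.

On $[0,2]$ we have $\|A\theta\|_\infty<M$, so for $j\neq i$ the residual $r_j$ keeps the sign of $b_j$. Hence $A_{ij}\theta_j(2)=2|A_{ij}|$, and

$$r_i(2)\le\delta-2\sum_{j\ne i}|A_{ij}|+2A_{ii}=-\delta<0 .$$

Since $r_i(0)>0$, the coordinate $\theta_i$ initially increases, so $\theta_i(2)>-2$. Decreasing $\theta_i(2)$ slightly thus stays within the box and lowers $L$. Therefore $\theta(2)\ne\theta^\infty(2)$. ∎
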